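# Quadratic Minimax Problems with an ℓ₁-Regularized Dual Are Worst-Case Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the $O(\sqrt\kappa\,\epsilon^{-2})$ gradient complexity of nonsmooth nonconvex-strongly-concave minimax optimization improves when the smooth part of the objective is quadratic. It does not. For every positive weight of an $\ell_1$ regularizer on the dual variable, every condition number $\kappa\ge24$ and all sufficiently small $\epsilon$, any randomized algorithm needs $\Omega(\sqrt\kappa\,\epsilon^{-2})$ exact gradients of a quadratic to find an $\epsilon$-stationary point in the worst case. The regularizers are known to the algorithm, and the hard instances have dimension polynomial in the problem parameters. With dual weight zero, $\tilde O(\kappa\epsilon^{-1})$ gradients suffice. The construction also gives a tight $\Omega(\epsilon^{-2})$ randomized lower bound for approximate KKT points of high-dimensional quadratic programs over the nonnegative orthant.

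## 1 Introduction

Regularized minimax problems arise in fair classification and robust training. Huang, Wu and Huang [1] proposed mirror descent ascent (MDA) methods for them. Their running example is

$$\min_{x}\max_{y}\ \big\{f(x,y)+\nu_1\|x\|_1-\nu_2\|y\|_1\big\},\tag{1}$$

where $f$ is $L_f$-smooth, and $\mu$-strongly concave in $y$. With $\kappa=L_f/\mu$, they state a gradient complexity of $O(\sqrt\kappa\,\epsilon^{-2})$ for deterministic MDA.

Lower bounds of this order are known [2, 3, 4], but they put all the difficulty into a carefully designed nonlinear $f$. Without regularizers, more regularity of $f$ removes that difficulty. At fixed $\kappa$, a Lipschitz Hessian gives $\tilde O(\epsilon^{-7/4})$ [8], and a quadratic $f$ gives $\tilde O(\epsilon^{-1})$. The $\ell_1$ terms are convex, known in advance and handled exactly by soft thresholding, so one might expect the same gains for problem (1). We show that this expectation is false. We make three contributions (see Table 1).

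1) For every $\nu_2>0$, $\nu_1\ge0$, $\kappa\ge24$ and small $\epsilon$, problem (1) with **quadratic** $f$ requires $\Omega(\sqrt\kappa\,\epsilon^{-2})$ gradients in polynomial dimension, even for **randomized** algorithms. Hence no bound on higher derivatives of $f$ improves the rate.

2) The dual regularizer is the cause. For $\nu_2=0$ and any $\nu_1\ge 0$, the same class has complexity $\tilde O(\kappa\epsilon^{-1})$.

3) For small $\epsilon$ and in polynomial dimension, projected gradient descent is optimal among randomized first-order methods for finding approximate KKT points of quadratic programs over the nonnegative orthant.

**Table 1:** Gradient complexity of finding an $\epsilon$-stationary point in high dimension.

| Problem | Smooth part | Algorithms | Reference | Bound |
|---|---|---|---|---|
| Smooth minimax | Non-quadratic | Linear-span, zero-respecting | [2, 3] | $\Omega(\sqrt\kappa\epsilon^{-2})$ |
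| Smooth minimax | Non-quadratic | Randomized | [4] | $\Omega(\sqrt\kappa\epsilon^{-2})$ |
| Constrained minimization | Higher-order smooth | Deterministic | [5] | $\Omega(\epsilon^{-2})$ oracle calls |
| (1), $\nu_2>0$ | Quadratic | Randomized | Theorem 1 | $\Omega(\sqrt\kappa\epsilon^{-2})$ |
| (1), $\nu_2=0$ | Quadratic | Deterministic | Proposition 1 | $\tilde O(\kappa\epsilon^{-1})$ |
| Minimization on the orthant | Quadratic | Randomized | Theorem 2 | $\Omega(\epsilon^{-2})$ |

## 2 Related Works

### 2.1 Minimax and Composite Optimization

Zhang et al. [2] and Li et al. [3] obtained the factor $\sqrt\kappa$ by inserting dual paths of that length into a nonconvex chain of the type introduced by Carmon et al. [10]. We reuse their paths. Wu et al. [4] extended the bound to randomized algorithms by making the links exactly flat below a threshold, which a quadratic cannot do. Stochastic lower bounds appear in [4, 9].

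The closest result on higher-order smoothness is [5]. It establishes an $\Omega(\epsilon^{-2})$ barrier for constrained minimization by deterministic algorithms with objective and proximal oracles. Our bounds cover randomized algorithms with unlimited access to a fixed, explicit regularizer, and they include the minimax factor $\sqrt\kappa$. In a different model, Fearnley et al. [14] proved that computing a KKT point of a box-constrained quadratic program is CLS-complete.

### 2.2 Matrix-Vector Lower Bounds

Simchowitz et al. [11] used spiked Gaussian matrices and Gaussian conditioning to prove lower bounds for eigenvector computation. Chewi et al. [12] reduced adaptive queries to randomly rotated matrices to block Krylov methods; see also Shamir [13]. We adapt both tools.

Three other ideas influenced the construction. Sparse patterns stabilized by a penalty on total activity come from associative memories [15]. Sparse spikes that lie below the spectral threshold are studied in sparse PCA [16]. Our union bound over rounded coefficients resembles description-length arguments in adaptive data analysis [17].

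## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbf 1$ for an all-ones vector. Let

$$\Phi(x)=\max_y\{f(x,y)-\nu_2\|y\|_1\},\qquad \tilde F(x)=\Phi(x)+\nu_1\|x\|_1,$$

and let $y^*(x)$ be the maximizer. The function $\Phi$ is $L_f(1+\kappa)$-smooth [1, Lemma 1], and $\partial\tilde F=\nabla\Phi+\nu_1\partial\|\cdot\|_1$.

### 3.2 Assumptions

Both variables are unconstrained, and an instance includes a starting point $(x^{\rm in},y^{\rm in})$.

**Assumption 1.** *The function $f$ is a polynomial of degree at most two, with $\|\nabla^2f\|\le L_f$ and $\nabla^2_{yy}f\preceq-\mu I$.*

**Assumption 2.** *The sublevel sets of $\tilde F$ are compact, $\tilde F(x^{\rm in})-\inf\tilde F\le\Delta$, and $y^{\rm in}=y^*(x^{\rm in})$.*

These specialize the assumptions of [1]. As there, no bound is imposed on the linear part of $f$ or on the norm of the starting point.

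### 3.3 Algorithms and Stationarity

An algorithm knows all parameters, the regularizers and the starting point. It may use randomness and unlimited computation, and each oracle call returns $\nabla f$ at a point of its choice. Its output need not have been queried. Function values would add nothing, since differences of values of a quadratic are determined by its gradients.

**Definition 1.** *A point $\hat x$ is $\epsilon$-stationary if some $x$ satisfies $\|x-\hat x\|\le\epsilon/L_f$ and $\operatorname{dist}(0,\partial\tilde F(x))\le\epsilon$.*

This weak requirement also covers the gradient mapping $\mathcal G=(\hat x-x^+)/\gamma$ of [1]. Suppose that the mirror function is $\rho$-strongly convex with a $\bar\rho$-Lipschitz gradient, and that $\gamma\le\rho/(L_f(1+\kappa))$. Optimality of the mirror step gives $\operatorname{dist}(0,\partial\tilde F(x^+))\le2\bar\rho\|\mathcal G\|$. Thus $\|\mathcal G\|\le\epsilon/(2\bar\rho)$ implies Definition 1. Some such normalization is necessary, because multiplying the mirror function and $\gamma$ by a common factor shrinks $\mathcal G$ without changing the step.

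## 4 Hard Quadratic Instances

Fix $\delta=1/100$, $\theta=1/30$ and $\eta=10^{-8}$. Let $K\ge10^{11}$ be the absolute constant of Lemma 2, and put $p=\delta^2/K$. The construction has integer parameters $T\ge2$, $n\ge1$ and $m$. Put $\zeta=(pm)^{-1/2}$.

### 4.1 Planted Matrices and a Threshold Potential

Draw $u_0,\dots,u_T\in\mathbb R^m$ with independent entries, equal to $\zeta$ with probability $p$ and to $0$ otherwise. Put $\tilde u_i=u_i-p\zeta\mathbf 1$, so that $\|\tilde u_i-u_i\|=\sqrt p$. With independent standard Gaussian matrices $W_i\in\mathbb R^{m\times m}$, define

$$B_i=\tilde u_i\tilde u_{i-1}^\top+\frac{W_i}{\theta\sqrt m},\qquad 1\le i\le T.\tag{2}$$

The Gaussian term hides the spike from matrix-vector products, but it has little effect between sparse vectors.

For $\lambda\ge\zeta$, let $I_1=[\frac\zeta{4K},\frac\zeta{4K}+2\lambda]$ and $I_2=[\zeta-2\lambda,\zeta]$. For $\lambda=\infty$ these are half-lines. Define

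$$V(t)=\frac{\zeta t}4+\frac K2\sum_{k=1}^2\operatorname{dist}(t,I_k)^2-\frac{\zeta^2}{32K},\qquad P(v)=\sum_{l=1}^mV(v_l)+\frac K{2m}(\mathbf 1^\top v)^2.$$

For $x=(x_0,\dots,x_T)\in(\mathbb R^m)^{T+1}$, our primal objective will approximate

$$\sum_{i=0}^TP(x_i)-\langle u_0,x_0\rangle-\sum_{i=1}^T\langle x_i,B_ix_{i-1}\rangle.\tag{3}$$

At a stationary point, correlation of $x_{i-1}$ with $u_{i-1}$ forces correlation of $x_i$ with $u_i$. An algorithm must therefore find a vector correlated with $u_T$.

### 4.2 The Minimax Instance

Let $J$ be the Laplacian of the path on $n$ nodes plus $n^{-2}I$. Put

$$a=(J^{-1})_{11}/n,\qquad b=(J^{-1})_{n1}/n,\qquad \omega=a/(b^2\eta).$$

Each link of (3) receives two paths with nodes in $\mathbb R^m$. Let $H_0=I_2\otimes J\otimes I_m$, where the outer factors are identity matrices. Let $D_1,D_n:\mathbb R^{2m}\to\mathbb R^{2nm}$ be the embeddings into the first and the last nodes of the two paths. Define

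$$S_i=\begin{pmatrix}0&B_i^\top\\B_i&0\end{pmatrix},\qquad H_i=H_0+\frac\eta nD_nS_iD_n^\top,\qquad A=\frac{D_1}{b\sqrt{\eta n}}.$$

Let $U_1,\dots,U_T$ be independent Haar orthogonal matrices of order $2nm$, and write $\xi_i=(x_{i-1},x_i)$.

Given weights $\bar\nu_1\ge0$ and $\bar\nu_2\ge\sqrt K\zeta$, take $\lambda=\bar\nu_2/\sqrt K$. Let $c_1,c_2$ be the midpoints of the two intervals in Section 4.1. Put $r_0=2\sqrt{(T+1)/p}$ and $M=10^6n^2r_0$. The primal variable is $x+M\mathbf 1$, and the dual variable is $(y_1,y_2,w_1+M\mathbf 1,\dots,w_T+M\mathbf 1)$. In these shifted coordinates, the quadratic is

$$\begin{aligned}f_0={}&\frac\zeta4\mathbf 1^\top x+\frac K{2m}\sum_{i=0}^T(\mathbf 1^\top x_i)^2-\langle u_0,x_0\rangle+\sum_{k=1}^2\Big[\sqrt K\langle y_k,x-c_k\mathbf 1\rangle-\frac12\|y_k\|^2\Big]\\&+\sum_{i=1}^T\Big[\langle U_i^\top w_i,A\xi_i\rangle-\frac12\langle U_i^\top w_i,H_iU_i^\top w_i\rangle-\frac\omega2\|\xi_i\|^2\Big]\\&-\bar\nu_1\mathbf 1^\top(x+M\mathbf 1)+\bar\nu_2\sum_{i=1}^T\mathbf 1^\top(w_i+M\mathbf 1).\end{aligned}\tag{4}$$

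Soft thresholding of $y_1,y_2$ creates the potential $V$. The second line creates the links and delays access to each of them by $n$ calls. The third line cancels the regularizers on $x$ and $w_i$ near the starting point $x=0$.

## 5 Complexity Analysis

We now state the results. Their proofs are in Appendix A.

### 5.1 The Regularized Minimax Problem

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge24$, $\nu_1\ge0$, $\nu_2>0$ and $0<\epsilon^2\le cL_f\Delta$. For every randomized algorithm making at most*

$$c\sqrt\kappa\,L_f\Delta\,\epsilon^{-2}$$

*oracle calls, there is an instance of (1) satisfying Assumptions 1 and 2 on which its output is $\epsilon$-stationary with probability at most $1/10$. The dimension is bounded by a polynomial in $\kappa$, $L_f\Delta/\epsilon^2$ and $\epsilon/\nu_2$.*

**Remark 1.** The bound is attained up to logarithmic factors for every smooth $f$. One uses the proximal point outer loop of [6] with the solver of [7], which handles each composite strongly-convex-strongly-concave subproblem in $\tilde O(\sqrt\kappa)$ calls. We rely on these results for tightness because [1, Remark 2] obtains its factor $\sqrt\kappa$ by enlarging $\rho$, which changes the normalization of $\mathcal G$.

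**Proposition 1.** *Let $\nu_2=0$, $\nu_1\ge0$ and $0<\epsilon^2\le L_f\Delta/2$. Under Assumptions 1 and 2, a deterministic algorithm finds an $\epsilon$-stationary point with*

$$O\big(\kappa\sqrt{L_f\Delta}\,\epsilon^{-1}\log^2(\kappa L_f\Delta/\epsilon^2)\big)$$

*oracle calls.*

**Remark 2.** The dimension-free exponent of $1/\epsilon$ thus jumps from at most one to two as soon as $\nu_2$ becomes positive. Theorem 1 also applies to stochastic methods, since exact gradients are a special case. It does not address their noise-dependent terms.

### 5.2 Quadratic Programs

Here $\tilde F$ is a quadratic $q$ plus the indicator function of $\mathbb R^d_+$, and the oracle returns $\nabla q$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $0<\epsilon^2\le cL_f\Delta$. For every randomized algorithm making at most $cL_f\Delta\epsilon^{-2}$ calls, there are a quadratic $q$ with $\|\nabla^2q\|\le L_f$ and a feasible starting point with gap at most $\Delta$ on which its output is $\epsilon$-stationary with probability at most $1/10$. The dimension is polynomial in $L_f\Delta/\epsilon^2$.*

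**Remark 3.** Projected gradient descent matches this bound up to a constant factor.

## 6 Conclusions

A known $\ell_1$ regularizer on the dual variable makes high-dimensional quadratic minimax problems as hard for exact-gradient methods as general smooth ones, up to logarithmic factors. Neither randomization nor higher-order smoothness of $f$ improves the rate $\sqrt\kappa\,\epsilon^{-2}$. We have not optimized the constants or the degree of the dimension bound.

## A Supplementary Materials

Section A.1 shows that stationary points are correlated with $\tilde u_T$. Section A.2 shows that finding such a correlation is slow. Section A.3 combines the two.

### A.1 Analysis of the Stationary Points

For $v\in\mathbb R^m$, define

$$d(v)=\operatorname{dist}(v,[0,\zeta]^m),\qquad e(v)=\Big(\frac14\|v\|^2+\frac K2d(v)^2+\frac Km(\mathbf 1^\top v)^2\Big)^{1/2}.$$

**Lemma 1.** *We have $P(0)=0$, and $V'(t)\le\zeta/4$ for $t\le\zeta$. Moreover,*

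$$\langle\nabla P(v),v\rangle\ge e(v)^2,\quad 2P(v)\ge e(v)^2,\quad\|v\|\le2e(v),\quad\|v\|_1\le4e(v)\sqrt{m/K}.$$

*Proof.* Direct computation gives $V(0)=0$ and:

- $V'(t)\le Kt$ for $t\le0$;
- $V'(t)=\min\{Kt,\zeta/4\}$ for $0\le t\le\zeta$;
- $V'(t)\ge\zeta/4+K(t-\zeta)$ for $t\ge\zeta$.

So $V'(t)$ has the sign of $t$, and $|V'(t)|\ge|t|/4+\frac K2\operatorname{dist}(t,[0,\zeta])$. Multiplying by $|t|$ gives the first inequality, and integrating gives the second. The third is immediate. The fourth follows from $\|v\|_1\le|\mathbf 1^\top v|+2\sqrt m\,d(v)$. ∎

**Lemma 2.** *There are absolute constants $K\ge10^{11}$ and $m_0$ such that, for $m\ge\max\{m_0,T\}$, the following event $\mathcal E$ has probability at least $1/2$. For all $i$ and all $v,v'$,*

$$\big|\|u_i\|^2-1\big|\le\delta,\qquad\|B_i\|\le100,\qquad|\langle v',(B_i-u_iu_{i-1}^\top)v\rangle|\le\frac\delta2e(v)e(v').$$

*Proof.* Let $\mathcal K=\{v:\|v\|\le2,\ \|v\|_1\le4\sqrt{m/K}\}$, and let $G$ be a standard Gaussian vector. For $t>0$ we have $|G_l|\le t+G_l^2/(4t)$. Taking $t=K^{1/4}$ gives

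$$\mathbb E\sup_{v\in\mathcal K}\langle G,v\rangle\le4t\sqrt{m/K}+\frac{2\sqrt{3m}}{4t}\le5K^{-1/4}\sqrt m.$$

Chevet's inequality [18, Theorem 8.7.1] bounds $\mathbb E\sup_{v,v'\in\mathcal K}\langle v',W_iv\rangle$ by an absolute constant times this width times the radius of $\mathcal K$. The supremum is a $4$-Lipschitz function of $W_i$. Fix $K$ large enough. By Gaussian concentration, the supremum is then at most $\delta\theta\sqrt m/4$, except with probability $e^{-\Omega(m)}$.

The bounds $|\|u_i\|^2-1|\le\delta$ and $\|W_i\|\le3\sqrt m$ also fail with probability $e^{-\Omega(m)}$. They imply $\|B_i\|\le100$ and

$$\|\tilde u_i\tilde u_{i-1}^\top-u_iu_{i-1}^\top\|\le3\sqrt p\le\delta/16.$$

By Lemma 1, $v/e(v)\in\mathcal K$ for $v\ne0$. This gives the last claim, and a union bound over $i$ finishes the proof. ∎

**Lemma 3.** *Assume $\mathcal E$. Let*

$$F_0(x)=\sum_{i=0}^TP(x_i)-\langle u_0,x_0\rangle-\omega'\|x\|^2+\Gamma(x),$$

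*where $0\le\omega'\le K/32$ and $\Gamma$ is closed and convex with $\Gamma\ge\Gamma(0)=0$. Suppose that, for $\|x\|\le2r_0$,*

$$\Gamma(x)-\omega'\|x\|^2=-\sum_{i=1}^T\langle u_i,x_i\rangle\langle u_{i-1},x_{i-1}\rangle-\frac12\langle x,Rx\rangle,\tag{5}$$

*where $R$ is symmetric and block tridiagonal, with $|\langle v',R_{ij}v\rangle|\le\delta e(v)e(v')$ for all $v,v'$.*

*Then $F_0$ has compact sublevel sets, and $F_0(0)-\inf F_0\le3(T+1)$. If $\operatorname{dist}(0,\partial F_0(x))\le\delta$ and $\|\hat x-x\|\le\delta$, then $\hat x_T\ne0$ and $\langle\tilde u_T,\hat x_T\rangle\ge\|\hat x_T\|/6$.*

*Proof.* **Large points.** Every point of $[0,\zeta]^{m(T+1)}$ has norm at most $r_0/2$. So $\|x\|\ge r_0$ implies $\sum_ie(x_i)^2\ge K\|x\|^2/8$. Subgradients of $\Gamma$ at $x$ have nonnegative inner product with $x$. For $\|x\|\ge r_0$ and every $G\in\partial F_0(x)$, Lemma 1 therefore gives

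$$F_0(x)\ge\frac K{32}\|x\|^2-2\|x\|\ge\|x\|,\qquad\langle G,x\rangle\ge\frac K{16}\|x\|^2-2\|x\|\ge\|x\|.$$

This proves compactness. It remains to consider $\|x\|<r_0$, where (5) applies.

Put $e_i=e(x_i)$ and $z_i=\langle u_i,x_i\rangle$, with $z_{-1}=1$ and $z_{T+1}=0$. Since $\|u_i\|d(x_i)\le\delta e_i$, comparing $x_i$ with its projection onto $[0,\zeta]^m$ gives

$$-\delta e_i\le z_i\le1+\delta+\delta e_i.\tag{6}$$

**The gap.** We have $F_0(0)=0$. By (6), $z_i^2\le2(1+\delta)^2+2\delta^2e_i^2$, and so

$$F_0(x)\ge\sum_{i=0}^T\frac{1-3\delta}2e_i^2-\frac12-\sum_{i=0}^Tz_i^2\ge-3(T+1).$$

**A bound on each block.** Suppose $\|\nabla F_0(x)\|\le\delta$. The $i$-th block of the gradient is

$$\nabla P(x_i)-(z_{i-1}+z_{i+1})u_i-\sum_{|j-i|\le1}R_{ij}x_j.\tag{7}$$

Choose $i$ attaining $\bar e=\max_je_j$, and take the inner product of (7) with $x_i$. This gives

$$\bar e^2\le2(1+\delta+\delta\bar e)^2+3\delta\bar e^2+2\delta\bar e,$$

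which forces $\bar e\le2$. Hence $\|x_j\|\le4$ and $z_j\ge-2\delta$ for every $j$.

**Propagation.** We show by induction that $z_i\ge3/4$ for $-1\le i\le T$. Suppose $z_{i-1}\ge3/4$. Let $v$ equal $u_i$ on the coordinates where $x_i$ is below $\zeta$, and zero elsewhere. Then $\langle v,u_i\rangle=\|v\|^2$ and $\mathbf 1^\top v=\sqrt{pm}\|v\|^2$. Using $Kp=\delta^2$ and Lemma 1, we get

$$e(v)\le\|v\|,\qquad\langle v,\nabla P(x_i)\rangle\le(1/4+2\delta)\|v\|^2.$$

The inner product of (7) with $v$ now gives

$$-\delta\|v\|\le\Big(\frac14+2\delta-\frac34+2\delta\Big)\|v\|^2+6\delta\|v\|.$$

Thus $\|v\|\le0.16$. Projecting as in (6), we obtain $z_i\ge\|u_i\|^2-\|v\|^2-2\delta\ge3/4$.

Finally, $\langle u_T,\hat x_T\rangle\ge0.73$ and $\|\hat x_T\|\le4.01$. The claim follows from $\|u_T-\tilde u_T\|=\sqrt p$. ∎

**Lemma 4.** *On $\mathcal E$, the quadratic (4) satisfies $\frac1{2n^2}I\preceq-\nabla_{yy}^2f_0\preceq6I$, and its other Hessian blocks are bounded by an absolute constant. With weights $\bar\nu_1,\bar\nu_2$, its primal objective is a constant plus a function $F_0$ as in Lemma 3. The dual maximizer at $x=0$ does not depend on the random data.*

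*Proof.* Let $r$ be the first column of $J^{-1}$. Summing all of its defining equations, and then only those with index greater than $j$, gives

$$\sum_kr_k=n^2,\qquad r_j-r_{j+1}=n^{-2}\sum_{k>j}r_k.$$

So $r$ is positive and nonincreasing, and $r_j\le(1+1/n)r_{j+1}$. Hence $1\le a\le3$, $1/3\le b\le1$, $\omega\le K/32$ and $\|A\|\le3\cdot10^4$.

By symmetry of the path,

$$D_1^\top H_0^{-1}D_1=D_n^\top H_0^{-1}D_n=anI,\qquad D_1^\top H_0^{-1}D_n=bnI.$$

Thus $\|H_0^{-1/2}(H_i-H_0)H_0^{-1/2}\|\le300\eta$. Since $n^{-2}I\preceq H_0\preceq5I$, the Hessian bounds follow. The Woodbury identity gives

$$A^\top H_i^{-1}A=\omega I-S_i(I+a\eta S_i)^{-1},\qquad\|S_i(I+a\eta S_i)^{-1}-S_i\|\le4\cdot10^{-4}.\tag{8}$$

Maximizing over $y_1,y_2$ produces $V$, up to a constant, because

$$\max_{s\in\mathbb R}\Big\{\sqrt Ks(t-c_k)-\frac{s^2}2-\bar\nu_2|s|\Big\}=\frac K2\operatorname{dist}(t,I_k)^2.$$

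Let $\chi(v)=\|v+M\mathbf 1\|_1-\mathbf 1^\top(v+M\mathbf 1)$. This function is convex and nonnegative, and it vanishes for $\|v\|\le M$. Maximizing over $w_i$ produces

$$\Psi_i(\xi)=\max_w\Big\{\langle U_i^\top w,A\xi\rangle-\frac12\langle U_i^\top w,H_iU_i^\top w\rangle-\bar\nu_2\chi(w)\Big\}.$$

It is convex, and $\Psi_i\ge\Psi_i(0)=0$. So the primal objective has the form in Lemma 3, with $\omega'=\omega$ and

$$\Gamma(x)=\sum_i\Psi_i(\xi_i)+\frac\omega2(\|x_0\|^2+\|x_T\|^2)+\bar\nu_1\chi(x).$$

For $\|x\|\le2r_0$, the maximizer defining $\Psi_i(\xi_i)$ without the term $\chi$ has norm at most $4n^2\|A\|r_0\le M$. Hence $\Psi_i(\xi_i)=\frac12\langle\xi_i,A^\top H_i^{-1}A\xi_i\rangle$ there, and also $\chi(x)=0$.

This gives (5). The errors in (8) contribute at most $8\cdot10^{-4}\|v\|\|v'\|\le\frac\delta2e(v)e(v')$ to each block of $R$. The matrices $B_i-u_iu_{i-1}^\top$ contribute at most $\frac\delta2e(v)e(v')$ by Lemma 2.

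At $x=0$, the maximizer has $w_i=0$, and $y_k$ is the soft threshold of $-\sqrt Kc_k\mathbf 1$. Neither is random. ∎

### A.2 Analysis of the Oracle Information

A *sweep of width $k$* visits $B_T,B_{T-1},\dots,B_1$ in this order. The visit to $B_i$ consists of $k$ products with $B_i$ and $k$ products with $B_i^\top$, in alternation. Each query may depend on all previous answers.

**Lemma 5.** *There is an absolute constant $Q_0$ such that the following holds whenever $Q=2kT(T-1)\ge Q_0$ and $m\ge Q^4$. If a randomized procedure is given $u_0$, performs $T-1$ sweeps of width $k$ and outputs a unit vector $\hat q$, then*

$$\mathbb P\big(|\langle\hat q,\tilde u_T\rangle|>1/Q\big)\le1/30.$$

*Proof.* Fix the procedure's random seed. By Gram–Schmidt, we may assume that the queries to each side of each matrix are orthonormal.

**Step 1: independent Gaussian answers.** A product $B_iq$ *tests* $\tilde u_{i-1}$ and *carries* $\tilde u_i$. For a product $B_i^\top q$, the roles are exchanged. The *coefficient* $\alpha_t$ of query $t$ is $\sqrt m$ times its inner product with the tested vector.

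Let $\Pi$ and $\Pi'$ project onto the spans of the previous queries to $B_i$ and to $B_i^\top$, respectively. Given all the $u_j$ and the past, $(I-\Pi')W_i(I-\Pi)$ has the law of the same compression of a fresh Gaussian matrix. For a new query $q$ to $B_i$, the component $\Pi'B_iq$ is already known. The other component therefore has the law of $(I-\Pi')Y_t/(\theta\sqrt m)$, where

$$Y_t=G_t+\theta\alpha_t\cdot(\text{carried vector})\tag{9}$$

and the $G_t$ are independent standard Gaussian vectors. The same holds for $B_i^\top$. From now on we generate all answers from (9).

**Step 2: rounding.** Call a query to either side of $B_i$ *early* if it occurs in one of the sweeps $1,\dots,i-1$. In the *rounded run*, the coefficient of each early query in (9) is rounded toward zero to a multiple of $Q^{-1/2}$.

Compare the joint laws of the $u_j$ and the $Y_t$ in the original and rounded runs. Since $\mathbb E\|\tilde u_j\|^2\le1$, the chain rule bounds their Kullback–Leibler divergence by $\theta^2/2$. By Pinsker's inequality, their total variation distance is at most $1/60$.

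**Step 3: scripts.** A *group* is the set of early queries to one side of one matrix. We regard the output as one more group, which tests $\tilde u_T$ and receives no answer. No group involves $\tilde u_0$. Every other $\tilde u_j$ is tested by at most two groups and carried by at most two groups.

A *script* assigns a number $a_t\in Q^{-1/2}\mathbb Z$ to each early query time, so that the numbers in each group have Euclidean norm at most $Q$. There are at most $(3Q^{3/2})^Q$ scripts. The *run of a script* uses $a_t$ in place of $\alpha_t$ in (9) at early times. All runs share the same $u_j$ and $G_t$. A script *fails* if, in its run, the true coefficients of some group have norm greater than $Q$.

We claim that, for large $Q$, each fixed script satisfies

$$\mathbb P(\text{the script fails})\le e^{-pQ^2/40}.\tag{10}$$

Fix $j\ge1$, and let $O$ be the deterministic set of early times that carry $\tilde u_j$. Condition on all $u_i$ with $i\ne j$, all $G_t$ with $t\notin O$, and

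$$Y_t=G_t+\theta a_t\tilde u_j\qquad(t\in O).$$

Consider the run up to the visit to $B_j$ in sweep $j$, or the whole run if $j=T$. The queries to $B_j$ and $B_{j+1}$ in this part are exactly their early queries, and no other matrix involves $u_j$. So the conditioning determines this part of the run. In particular, it determines every group that tests $\tilde u_j$.

Under the conditioning, the coordinates of $u_j$ remain independent. Put

$$\beta=\theta\zeta\Big(\sum_{t\in O}a_t^2\Big)^{1/2}\le\sqrt2\,\theta\zeta Q\le1.$$

The log-likelihood ratio for coordinate $l$ being nonzero is $\Lambda_l=\beta Z_l\pm\beta^2/2$. Here the sign depends on the true coordinate, and $Z$ is the normalized sum $\sum_{t\in O}a_tG_t$, which is unconditionally standard Gaussian. If $\beta=0$, then $\Lambda=0$. Except with probability $2me^{-p\sqrt m}+e^{-m/2}$, we have $\beta\|Z\|_\infty\le1/2$ and $\|Z\|\le2\sqrt m$. On this event,

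$$\|\Lambda\|_\infty\le1,\qquad\|\Lambda\|\le\tfrac52\beta\sqrt m.$$

The posterior probability that coordinate $l$ is nonzero is $pe^{\Lambda_l}/(1-p+pe^{\Lambda_l})$. It lies between $p$ and $pe^{\Lambda_l}$, so it differs from $p$ by at most $2p|\Lambda_l|$. The posterior mean $\bar u$ of $\tilde u_j$ therefore satisfies

$$\sqrt m\|\bar u\|\le5p\zeta\beta m\le5\sqrt2\,\theta Q\le Q/4.$$

For each fixed unit vector $q$, Hoeffding's inequality under the conditioning gives

$$\mathbb P\big(\sqrt m\langle q,\tilde u_j-\bar u\rangle>Q/8\big)\le e^{-pQ^2/32}.$$

Apply this to a $1/2$-net, of size at most $5^Q$, of the unit sphere in the span of a testing group. Except with probability $5^Qe^{-pQ^2/32}$, the projection of $\sqrt m(\tilde u_j-\bar u)$ onto that span has norm at most $Q/4$. The queries in the group are orthonormal, so their coefficients then have norm at most $Q/2$. Summing the failure probabilities over $j\le T\le Q$ and the two testing groups proves (10).

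**Step 4: conclusion.** For large $Q_0$, (10) and a union bound show that no script fails, with probability at least $59/60$.

Suppose that the true coefficients of some group exceed norm $Q$ in the rounded run. Consider the first query, or the output, at which this happens. The rounded coefficients used before that moment, followed by zeros, form a script. Its run agrees with the rounded run through the choice of that query or output. So this script fails.

Thus, when no script fails, the rounded run has $|\langle\hat q,\tilde u_T\rangle|\le Q/\sqrt m\le1/Q$. Adding the error from Step 2 proves the lemma. ∎

**Lemma 6.** *An algorithm making $n(T-1)$ calls to $\nabla f_0$ can be simulated from $u_0$ by $T-1$ sweeps of width $2n^2T$. The simulation preserves the joint law of the output and the $u_i$.*

*Proof.* The only unknown parts of a gradient are $A^\top U_i^\top w_i$ and $U_i(A\xi_i-H_iU_i^\top w_i)$. Fix $i$ and drop this index.

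We sample $U$ lazily, maintaining a subspace $\mathcal S$ on which it has been defined. Given this restriction, $U$ is a uniformly random isometry from $\mathcal S^\perp$ to $(U\mathcal S)^\perp$.

- To evaluate $U^\top w$ for $w\notin U\mathcal S$, normalize the component of $w$ orthogonal to $U\mathcal S$. Map it to the normalized projection of a fresh Gaussian vector onto $\mathcal S^\perp$. Thus $U^\top w$ lies in the span of $\mathcal S$ and that Gaussian vector.
- To evaluate $U$ in a new direction, draw an independent uniform unit vector in $(U\mathcal S)^\perp$.

Each call increases $\dim\mathcal S$ by at most two.

Divide the calls into $T-1$ epochs of length $n$. At the start of an epoch, draw the $n$ Gaussian vectors it may need. Let $\mathcal B$ consist of these vectors and a basis of $\mathcal S$, so that $|\mathcal B|\le2nT$. Compute $H^lv$ for all $v\in\mathcal B$ and $l\le n$. A product with $H$ costs one product with $B$ and one with $B^\top$. The computations for different $i$ do not depend on each other, so they fit in one sweep. Their results are not shown to the simulated algorithm.

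Let $\xi^{(s)}$ be the value of $\xi$ in call $s$ of the epoch, and put

$$\mathcal V_t=\operatorname{span}\{H^lv:v\in\mathcal B,\ 0\le l\le t\}+\operatorname{span}\{H^lA\xi^{(s)}:1\le s\le t,\ 0\le l\le t-s\}.$$

By induction, call $t$ has $U^\top w\in\mathcal V_{t-1}$ and $A\xi^{(t)}-HU^\top w\in\mathcal V_t$, and it leaves $\mathcal S\subseteq\mathcal V_t$. To answer it, we need only the displayed generators of $\mathcal V_t$.

Those of the first kind have been computed. Those of the second kind have $l\le n-1$. For such $l$ we have $H^lA=H_0^lA$, because $H$ and $H_0$ agree on vectors that vanish at the last nodes. So no further product with $B$ is needed during the epoch. ∎

### A.3 Proofs of the Main Results

**Proof of Theorem 1.** Let $n=\lfloor\sqrt{\kappa/24}\rfloor$. For a small absolute constant $c_0\le1$, put

$$s_x=c_0\sqrt{L_f},\qquad s_y=\sqrt{L_f/12},\qquad\sigma=\frac\epsilon{\delta s_x},\qquad T=\Big\lfloor\frac\Delta{3\sigma^2}\Big\rfloor-1.$$

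For small enough $c$, we have $T\ge2$ and $n(T-1)\ge c\sqrt\kappa L_f\Delta\epsilon^{-2}$.

Set $\bar\nu_1=\nu_1/(\sigma s_x)$ and $\bar\nu_2=\nu_2/(\sigma s_y)$. Take $Q_0$ to be an integer with $Q_0\ge\max\{7,m_0\}$, and choose

$$k=\max\{2n^2T,Q_0\},\qquad Q=2kT(T-1),\qquad m=\max\big\{Q^4,\lceil K/(p\bar\nu_2^2)\rceil\big\}.$$

Then $\bar\nu_2\ge\sqrt K\zeta$. Since $\bar\nu_2$ is a constant multiple of $\nu_2/\epsilon$, the dimension $O(nTm)$ is polynomial as claimed.

View $f_0$ as a function of the actual primal and dual variables of Section 4.2, and define

$$f(x,y)=\sigma^2f_0(s_xx/\sigma,\ s_yy/\sigma).$$

Start at the image of the deterministic point in Lemma 4. On $\mathcal E$, that lemma gives

$$\mu I\preceq\frac{L_f}{24n^2}I\preceq-\nabla^2_{yy}f\preceq\frac{L_f}2I,$$

and $\|\nabla^2f\|\le L_f$ if $c_0$ is small enough. Moreover, $\tilde F(x)=\sigma^2F_0(s_xx/\sigma-M\mathbf 1)$ up to a constant. By Lemma 3, Assumptions 1 and 2 hold.

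Under this scaling, subgradient norm $\epsilon$ becomes $\delta$, and distance $\epsilon/L_f$ becomes $c_0^2\delta\le\delta$. By Lemma 3, on $\mathcal E$ an $\epsilon$-stationary output yields a unit vector whose inner product with $\tilde u_T$ is at least $1/6>1/Q$.

Run the algorithm on the unconditioned random instance. If it is undefined on some transcripts, extend it arbitrarily within its budget. Lemmas 5 and 6 give

$$\mathbb P(\mathcal E\text{ holds and the output is }\epsilon\text{-stationary})\le1/30.$$

Since $\mathbb P(\mathcal E)\ge1/2$, some instance in $\mathcal E$ has success probability at most $1/15$. ∎

**Proof of Proposition 1.** Here $\Phi$ is quadratic. Since $\Phi+\nu_1\|\cdot\|_1$ is bounded below, $\Phi$ is convex. Write $H=-\nabla^2_{yy}f$ and $C=\nabla^2_{yx}f$. Then

$$\nabla^2\Phi=\nabla^2_{xx}f+C^\top H^{-1}C,\qquad\nabla\Phi(x^{\rm in})=\nabla_xf(x^{\rm in},y^{\rm in}).$$

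After one initial call, each product with $\nabla^2f$ costs one call.

Let $\alpha=\epsilon^2/(4\Delta)$. Chebyshev approximation gives a polynomial $\pi$ of degree $O(\sqrt\kappa\log(\kappa L_f/\alpha))$ with $\|\pi(H)-H^{-1}\|\le\alpha/(2L_f^2)$. The matrix

$$D=C^\top(\pi(H)-H^{-1})C+\tfrac32\alpha I$$

satisfies $\alpha I\preceq D\preceq2\alpha I$. Consider the function $\tilde F(x)+\frac12\langle x-x^{\rm in},D(x-x^{\rm in})\rangle$. Its smooth part is $\alpha$-strongly convex and $O(\kappa L_f)$-smooth. The terms containing $H^{-1}$ cancel, so an exact gradient of that part costs $O(\deg\pi)$ calls.

Its minimizer $x^*$ satisfies $-D(x^*-x^{\rm in})\in\partial\tilde F(x^*)$ and

$$\|D(x^*-x^{\rm in})\|^2\le2\alpha\cdot2\Delta=\epsilon^2.$$

Also $\|x^*-x^{\rm in}\|^2\le2\Delta/\alpha$. The restarted accelerated proximal gradient method [19] halves the distance to $x^*$ every $O(\sqrt{\kappa L_f/\alpha})$ iterations. Running it until the distance bound is at most $\epsilon/L_f$ proves the claim. ∎

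**Proof of Theorem 2.** Use variables $x+M\mathbf 1\ge0$, $r\ge0$ and $r'\ge0$, with $M=2r_0$. Let

$$\begin{aligned}q_0={}&\frac\zeta4\mathbf 1^\top x+\frac K2\Big\|x-\frac\zeta{4K}\mathbf 1-r\Big\|^2+\frac K2\|\zeta\mathbf 1-x-r'\|^2\\&+\frac K{2m}\sum_{i=0}^T(\mathbf 1^\top x_i)^2-\langle u_0,x_0\rangle-\sum_{i=1}^T\langle x_i,B_ix_{i-1}\rangle.\end{aligned}$$

On $\mathcal E$, its Hessian is bounded by an absolute constant. Minimizing over $r,r'$ gives (3) with $\lambda=\infty$, up to a constant. Lemma 3 applies with $\omega'=100$ and

$$\Gamma(x)=100\|x\|^2-\sum_i\langle x_i,B_ix_{i-1}\rangle+\iota(x),$$

where $\iota$ is the indicator function of $\{x\ge-M\mathbf 1\}$. The starting point $(x,r,r')=(0,0,\zeta\mathbf 1)$ has optimal $r,r'$, so its gap is at most $3(T+1)$.

Suppose that the constrained objective has a subgradient $(G_x,G_r,G_{r'})$ of norm at most $\delta/2$. By $K$-strong convexity, $r$ and $r'$ are within $\|G_r\|/K$ and $\|G_{r'}\|/K$ of their optimal values for this $x$. Hence

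$$\operatorname{dist}(0,\partial F_0(x))\le\|G_x\|+\|G_r\|+\|G_{r'}\|\le\delta.$$

Take $q(\cdot)=\sigma^2q_0(s_x\,\cdot/\sigma)$, with $s_x=c_0\sqrt{L_f}$, $\sigma=2\epsilon/(\delta s_x)$ and $T=\lfloor\Delta/(3\sigma^2)\rfloor-1$. One gradient of $q$ can be computed in one sweep. Choose $k=Q_0$ and $m=Q^4$. As in the proof of Theorem 1, Lemmas 2, 3 and 5 give an admissible instance on which $T-1$ calls succeed with probability at most $1/15$. For small enough $c$, we have $T-1\ge cL_f\Delta\epsilon^{-2}$. ∎
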